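\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rexp}{\R_{\exp}}
\newcommand{\Rre}{\R_{\rm re}}
\newcommand{\Kexp}{K_{\exp}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fm}{\mathfrak{m}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\trdeg}{trdeg}

\title{\sf A classification of error bounds and convergence rates for exponential cone representable feasibility problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

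\begin{document}
\maketitle

\begin{abstract}
We determine the error bounds and convergence rates that occur in convex feasibility problems whose sets can be modeled with exponential cones. Up to constants, the optimal regularity functions of these problems are exactly the functions $\psi$ that are definable in the real exponential field, tend to zero and satisfy $t=O(\psi(t))$. Each of them is attained by one compact set and a hyperplane. We then prove that, for definable sets, the rate predicted by Karamata regularity is the true worst-case rate of alternating projections, whatever the index of regular variation. It follows that the worst-case rates are exactly the definable functions that tend to zero at most geometrically fast. For the exponential cone and the span of its two-dimensional face, the rate is $\exp(-\Theta(k^{1/3}))$. Finally, we show that rates need not have closed forms: for every $d$, some problem has a rate that cannot be expressed, even up to constants, by successively solving differential equations of order at most $d$.
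\end{abstract}

\section{Introduction}
This paper is about the convex feasibility problem
\begin{equation}\label{cfp}
{\rm find}\ \ x\in F\coloneqq\bigcap_{i=1}^m C_i,
\end{equation}
where the $C_i$ are closed convex subsets of a Euclidean space and $F\neq\emptyset$. We are interested in sets that can be modeled with the exponential cone
\[
\Kexp\coloneqq\{x\in\R^3\mid x_2>0,\ x_3\ge x_2e^{x_1/x_2}\}\cup\{x\in\R^3\mid x_1\le0,\ x_2=0,\ x_3\ge0\}.
\]
We call a set \emph{representable} if it is an affine image of $\{u\mid\Lambda(u)\in\Kexp^r\}$ for some $r$ and some affine map $\Lambda$. This class covers linear, second-order cone, power cone, geometric and relative entropy constraints \cite{CS17}.

Call a closed ball $B$ \emph{admissible} if its center lies in $F$ and $B\not\subseteq F$. The best error bound for \eqref{cfp} over $B$ is given by the \emph{optimal regularity function}
\begin{equation}\label{psiB}
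\psi_B(t)\coloneqq\max\Big\{\dist(x,F)\ \Big|\ x\in B,\ \max_i\dist(x,C_i)\le t\Big\}.
\end{equation}
The same definition applies to the common fixed point set $F$ of averaged operators $T_i$, with $\|x-T_ix\|$ in place of $\dist(x,C_i)$.

For polyhedra, $\psi_B(t)$ has the order of $t$. For semialgebraic sets it has the order of $t^\rho$ with $\rho\in(0,1]$ rational, and projection methods converge at least like a power of the iteration number \cite{BLT17}. Once exponentials are allowed, what is known is a collection of examples. Lindstrom, Louren\c{c}o and Pong \cite{LLP20} found the orders $t\ln(1/t)$, $\sqrt t$ and $1/\ln(1/t)$ for a single exponential cone, and derived upper bounds for products of cones. Related bounds hold for log-determinant cones \cite{LLLP24}. Liu and Louren\c{c}o \cite[Section~4.1]{LL24} constructed a representable planar set that gives $\sqrt t\ln(1/t)$.

In the same paper, building on \cite{LL20}, they introduced Karamata regularity. They proved that $\psi_B$ is regularly varying whenever the data are definable in an $o$-minimal structure, and they converted $\psi_B$ into an upper bound on the convergence rate. In several examples they evaluated this bound in closed form, once in terms of the Lambert W function. Their work leads to three questions.
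\begin{enumerate}[(1)]
\item Which regularity functions and which rates occur for representable sets?
\item Is the upper bound obtained from $\psi_B$ the true rate?
\item Can the rate always be written in closed form?
\end{enumerate}

For arbitrary definable sets the first question is easy, since a concave $\psi$ is realized by the epigraph of $\psi^{-1}$ and a line. Representable sets are much more special. For instance, the cone of $4\times4$ positive semidefinite matrices is not representable \cite{Sa20}. A definable function may be specified through quantifiers, nonconvex equations and cancellations, and none of these is available in a conic model. Moreover, \eqref{psiB} involves approximate solutions, so an encoding of $\psi$ has to survive perturbations.

Regarding the second question, exact rates of alternating projections are known for planar epigraphs \cite{BDNP16,BT26} and for certain semialgebraic sets \cite{OSW21}. The necessity of Lipschitzian error bounds for linear convergence is studied in \cite{LTT20}. For $\Kexp$ and the plane $x_2=0$, the rate was shown in \cite{LL20} to be faster than every power, and the corresponding upper bound was examined further in \cite{LL24}. Neither paper determines the true rate.

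\subsection{Our contributions}
We answer the three questions. Below, \emph{definable} means definable with parameters in the real exponential field $\Rexp=(\R,+,\cdot,<,\exp)$.
\begin{itemize}
\item[-] Up to constants, the optimal regularity functions of representable sets are exactly the definable $\psi$ with $\psi(t)\to0$ and $t=O(\psi(t))$, see Theorem~\ref{thm:eb}. Thus a representable set and a hyperplane already exhibit every error bound that definable averaged operators can have. Auxiliary variables are essential for this. Without them, there is no order strictly between $t$ and $t\ln(1/t)$, see Proposition~\ref{prop:gap}.

\item[-] For alternating projections between two definable sets, the bound obtained from $\psi_B$ is the exact worst-case rate, see Theorem~\ref{thm:exact}. This includes the extreme indices $0$ and $1$ of regular variation. As a consequence, we classify the possible rates in Theorem~\ref{thm:rates}.

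\item[-] For every $d$, there is a representable problem whose rate cannot be expressed through differential equations of order at most $d$, see Theorem~\ref{thm:noclosed}. The case $d=1$ already excludes all formulas built from algebraic operations, exponentials, logarithms, integrals and the Lambert W function.
\end{itemize}
As in \cite[Section~4]{LL24}, distances and projections refer to the sets $C_i$ themselves and not to their conic lifts. The dimension of our examples depends on $\psi$. Rates are worst-case rates over starting points in $B$, and we do not classify the rates of individual orbits.

Section~\ref{sec:prelim} collects the facts we need on representable sets and definable germs. Error bounds are classified in Section~\ref{sec:eb} and rates in Section~\ref{sec:rates}. Section~\ref{sec:examples} contains examples and the result on closed forms.

\section{Preliminaries on representable sets and definable germs}\label{sec:prelim}
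We write $f\asymp g$ if $f=O(g)$ and $g=O(f)$. The projection onto a closed convex set $C$ is $P_C$, and its tangent cone at $x$ is $T_C(x)$.

The projection onto any closed convex set containing $F$ maps an admissible ball $B$ into itself. Replacing $x$ in \eqref{psiB} by $P_Fx+\lambda(x-P_Fx)$ shows that $\psi_B(\lambda t)\ge\lambda\psi_B(t)$ for $0<\lambda\le1$. Hence, for problem \eqref{cfp},
\begin{equation}\label{star}
\psi_B(t)\ \text{is nondecreasing and}\ \psi_B(t)/t\ \text{is nonincreasing}.
\end{equation}

\paragraph{Calculus rules.}
A convex function is \emph{representable} if its epigraph is. The following rules are standard \cite{BN01,CS17}.

Polyhedra are representable, because $(0,0,s)\in\Kexp$ means $s\ge0$. Representable sets are stable under finite intersections and under affine images and preimages. Representable functions are stable under sums, maxima, and composition with a nondecreasing representable outer function.

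The convex hull of two nonempty compact representable sets is representable. Indeed, homogenizing a representation of a compact set gives exactly the cone over that set, since recession directions of the lift are mapped to zero. One then adds the two cones.

For $a,b\ge0$ and $\lambda\in(0,1)$, the inequality $s\le a^\lambda b^{1-\lambda}$ holds if and only if there are $\nu,r_1,r_2$ with
\[
(r_1,\nu,a)\in\Kexp,\qquad (r_2,\nu,b)\in\Kexp,\qquad s\le\nu+\lambda r_1+(1-\lambda)r_2.
\]
So convex quadratics and the function $s\mapsto s^3$ on $\R_+$ are representable. Finally, let
\begin{equation}\label{E}
E(\mu,\zeta)\coloneqq\mu e^{-\zeta/\mu}\quad(\mu>0,\ \zeta\ge0),\qquad E(0,\zeta)\coloneqq0.
\end{equation}
This function is representable, since $E(\mu,\zeta)\le r$ means $(-\zeta,\mu,r)\in\Kexp$. It is Lipschitz on $\R^2_+$, since both partial derivatives lie in $[-1,1]$.

\paragraph{Definable germs.}
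The structure $\Rexp$ is $o$-minimal \cite{Wi96}. We freely use definable choice, and the fact that definable germs in one variable are monotone and have definable derivatives \cite{Dri98}.

Let $H$ be the ordered field of definable germs at $0_+$, and write $p$ for the variable. With pointwise operations, $H$ is an elementary extension of $\Rexp$. Let $\Rre\coloneqq(\R,+,\cdot,<,\exp|_{[0,1]})$. This structure defines $\exp$ and $\ln$ on compact subintervals of their domains, and it is polynomially bounded with rational exponents.

Call $L\subseteq H$ \emph{re-closed} if it is stable under all functions definable in $\Rre$. Such an $L$ is a real closed field containing $\R$, and it is an elementary substructure of $H$ in the language of $\Rre$. We write $L\langle a\rangle$ for the smallest re-closed set containing $L$ and $a$. We need the following published results.
\begin{enumerate}[(F1)]
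\item\label{F1} Every set definable in $\Rre$ is defined by an existential formula \cite{Wi96}.
\item\label{F2} The only re-closed subset of $H$ that contains $p$ and is stable under $\exp$ and $\ln$ is $H$ \cite[Theorem~B]{DS00}. Every germ in $H$ is bounded by an iterated exponential of $1/p$ \cite{DM94}.
\item\label{F3} (Wilkie inequality, \cite[Section~5]{Dri97}.) Let $L$ be re-closed, let $\mathcal V$ be a convex subring of $H$, and let $a\in H$ be positive. Suppose that $a/b$ is not a unit of $\mathcal V$ for any nonzero $b\in L$. Then every nonzero element of $L\langle a\rangle$ has the form $ba^qu$ with $b\in L$, $q\in\mathbb Q$ and $u$ a unit of $\mathcal V$. Moreover, $L\langle a\rangle$ and $L$ have the same residue field with respect to $\mathcal V$.
\end{enumerate}

\paragraph{Discarding exponentially small terms.}
Let $w\in H$ be positive with $\ln(1/p)=o(w)$. Define
\[
\cO_w\coloneqq\{a\in H\mid |a|\le e^{\varepsilon w}\ \text{for all}\ \varepsilon>0\},\qquad
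\fm_w\coloneqq\{a\in H\mid |a|\le e^{-\varepsilon w}\ \text{for some}\ \varepsilon>0\},
\]
where $\varepsilon$ is real. Then $\cO_w$ is a convex subring of $H$ containing $w$, its maximal ideal is $\fm_w$, and its units are the germs $a$ with $\ln|a|=o(w)$.

Let $\K_w$ be the smallest re-closed set that contains $p$, is stable under $\ln$, and contains $e^a$ whenever $a\in\K_w$ and $a=o(w)$. The next lemma is due to F.-V.~Kuhlmann and S.~Kuhlmann \cite{KK03}. We include a proof of the form we use.

\begin{lemma}\label{lem:section}
We have $\cO_w=\K_w\oplus\fm_w$. In particular, the projection $\sigma_w:\cO_w\to\K_w$ is a ring homomorphism that fixes $\R$ and $p$ and has kernel $\fm_w$.
\end{lemma}
\begin{proof}
Call $L$ \emph{closed} if it is re-closed and stable under $\ln$. Let $L$ be closed, and let $a\in L$ with $e^a\notin L$. If $e^a\asymp b$ for some positive $b\in L$, then $a-\ln b$ is bounded and $e^a\in L$, a contradiction. So \ref{F3} applies to the ring of bounded germs and shows that
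\begin{equation}\label{step}
\text{every nonzero element of }L\langle e^a\rangle\text{ is }\asymp be^{qa}\text{ for some }b\in L,\ q\in\mathbb Q.
\end{equation}
Taking logarithms, we see that $L\langle e^a\rangle$ is closed.

Put $\ell_0\coloneqq1/p$ and $\ell_{j+1}\coloneqq\ln\ell_j$. By \ref{F3} and induction, every positive element of the re-closed set generated by the $\ell_j$ has the order of a finite product of rational powers of the $\ell_j$. This set is therefore closed and contained in $\cO_w$. By Zorn's lemma, it lies in a maximal closed subset of $\cO_w$. By \eqref{step}, such a maximal set contains $e^a$ whenever it contains $a$ and $a=o(w)$. Thus $\K_w\subseteq\cO_w$. Since $\K_w$ is a field, $\K_w\cap\fm_w=\{0\}$.

Now let $L\supseteq\K_w$ be maximal among closed sets with $L\cap\cO_w\subseteq\K_w+\fm_w$. Suppose that $a\in L$ and $e^a\notin L$. If $e^a/b$ were a unit of $\cO_w$ for some positive $b\in L$, then $a-\ln b=o(w)$. We could then write $a-\ln b=c+\epsilon$ with $c\in\K_w$, $c=o(w)$ and $\epsilon\in L\cap\fm_w$. This would give $e^a=be^ce^\epsilon\in L$. Hence \ref{F3} applies to $\cO_w$, and the closed set $L\langle e^a\rangle$ has the same residue field as $L$. This contradicts maximality. So $L$ is stable under $\exp$, and $L=H$ by \ref{F2}.
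\end{proof}

\section{Classification of error bounds}\label{sec:eb}
Our main result is the following.

\begin{theorem}[Classification of error bounds]\label{thm:eb}
For a positive germ $\psi$ at $0_+$, the following statements are equivalent.
\begin{enumerate}[$(i)$]
\item There are a compact representable set $C_1$ and a hyperplane $C_2$ meeting it, such that $\psi_B\asymp\psi$ for every admissible ball $B\supseteq C_1$.
\item There are definable averaged operators $T_1,\dots,T_m$ with a common fixed point, and an admissible ball $B$, such that $\psi_B\asymp\psi$.
\item There is a definable germ $\widetilde\psi\asymp\psi$ with $\widetilde\psi(t)\to0$ and $t=O(\widetilde\psi(t))$.
\end{enumerate}
\end{theorem}

The proof has two parts. We first describe the order of $\psi$ by a nonconvex system of equations that tolerates errors. We then place the solutions of this system just outside the curved boundary of a face of a representable set.

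\subsection{Definitions that are stable under perturbation}
An exact system of equations for $\psi$ is not enough. For example, the equation $xy=e^x-1$ determines $y$ when $x\neq0$, but gives almost no information on $y$ if errors larger than $|x|$ are allowed. Our construction allows errors as large as a power of $\psi$ itself. We therefore need a system that avoids all quantities of that size or smaller.

\begin{proposition}\label{prop:stable}
Let $w\in H$ be positive with $\ln(1/p)=o(w)$. There exist polynomials $Q_1,\dots,Q_r$ of degree at most two in $z=(z_1,\dots,z_n)$, a set $I$ of pairs of indices and $\eta\in(0,1/2)$ such that the system
\begin{equation}\label{sys}
pz_1=1,\qquad Q_l(z)=0\quad(1\le l\le r),\qquad z_j=e^{-z_i}\quad((i,j)\in I)
\end{equation}
has the following properties.
\begin{enumerate}[$(a)$]
\item It has a solution $z^*\in\cO_w^n$ with $z^*\ge0$ and $z_2^*-w\to0$.
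\item Let $\mu,p$ be real numbers with $0<\mu\le p\le\eta$. If $z\in[0,\mu^{-\eta}]^n$ satisfies each equation of \eqref{sys} with an error of at most $\mu$, then $|z_2-w(p)|\le1$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\widetilde w\coloneqq\sigma_w(w)$, so that $\widetilde w-w\to0$. By the definition of $\K_w$, there is a finite sequence $a_1=1/p,\,a_2,\dots,a_s=\widetilde w$ in $\K_w$ in which each term after the first is an $\Rre$-definable function of earlier terms, or the logarithm or the exponential of an earlier term. We introduce one unknown for each term.

A logarithmic or exponential step is an equation of the form $v=e^u$. For any other step, \ref{F1} describes the graph of the function by an existential formula. Since $\K_w$ is re-closed, witnesses for this formula can be chosen in $\K_w$. We keep one conjunction of its disjunctive normal form that these witnesses satisfy, and we introduce unknowns for the witnesses and for all subterms.

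For each restricted exponential we record whether its argument is negative, lies in $[0,1]$, or exceeds $1$. It then becomes a constant or an equation $v=e^u$. We replace inequalities $u\ge0$ and $u>0$ by $u=v^2$ and $uv^2=1$, with new unknowns $v$. This is possible within $\K_w$, which is real closed.

We obtain a system of quadratic and exponential equations with a solution in $\K_w$. For each equation $v=e^u$, add unknowns $v',u'$ with $vv'=1$ and $u'=\pm u$, choosing the sign that makes $u'\ge0$ in our solution. Rewrite the equation as $v=e^{-u'}$ or $v'=e^{-u'}$. Finally, change the sign of every unknown that is negative in our solution.

Let $z_1$ and $z_2$ be the unknowns for $a_1$ and $a_s$. The system now has the form \eqref{sys} and satisfies $(a)$. It has two further properties:
\begin{enumerate}[(S1)]
\item\label{S1} every solution in $H^n$ has $z_2=\widetilde w$, by induction along $a_1,\dots,a_s$;
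\item\label{S2} for each $(i,j)\in I$, one of the quadratic equations has the form $z_jz_{j'}=1$.
\end{enumerate}

Suppose that $(b)$ fails for all small $\eta$. Let $S_\eta(p)$ be the set of $(\mu,z)$ such that $0<\mu\le p$, $z\in[0,\mu^{-\eta}]^n$, all errors in \eqref{sys} are at most $\mu$, and $|z_2-w(p)|>1$. These sets increase with $\eta$. The definable function $\eta(p)\coloneqq\inf\{\eta>0\mid S_\eta(p)\neq\emptyset\}$ has lower limit $0$ as $p\to0_+$, so it tends to $0$.

Choose $(\mu(p),z(p))\in S_{\eta(p)+p}(p)$ definably, and regard $\mu$ and the $z_i$ as elements of $H$. Put $\omega\coloneqq\ln(1/\mu)$. Then $z\in\cO_\omega^n$ and all errors lie in $\fm_\omega$. Since $1/p\le2z_1$, we have $\ln(1/p)=o(\omega)$. So Lemma~\ref{lem:section} applies to $\omega$.

Let $\bar z\coloneqq\sigma_\omega(z)$. It satisfies all polynomial equations of \eqref{sys} exactly. For $(i,j)\in I$, property \ref{S2} gives $\bar z_j\neq0$. Hence $e^{-z_i}=\bar z_j(1+\epsilon)$ with $\epsilon\in\fm_\omega$, and
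\[
-z_i=\ln\bar z_j+\ln(1+\epsilon),\qquad \ln\bar z_j\in\K_\omega,\qquad\ln(1+\epsilon)\in\fm_\omega.
\]
Thus $-\bar z_i=\ln\bar z_j$, and $\bar z$ is an exact solution of \eqref{sys}. By \ref{S1}, $\bar z_2=\widetilde w$. It follows that $z_2-w\to0$, which contradicts $|z_2-w|>1$.
\end{proof}

\subsection{Construction of the convex sets}
We now write a penalty for \eqref{sys} as a difference of convex functions, using the classical identity $|a-b|=2\max\{a,b\}-a-b$, cf.~\cite{Ha59}.

\begin{lemma}\label{lem:dc}
Let $g\in H$ satisfy $0<g\le e^{-1/p}$, and set $g(0)\coloneqq0$. For every sufficiently small $p_0>0$, there are a compact representable set $X$ whose first coordinate $p$ ranges over $[0,p_0]$, and Lipschitz representable convex functions $V,W:X\to\R$, such that:
\begin{enumerate}[$(a)$]
\item $V(\xi)-W(\xi)\le(2e)^3g(p)$ for every $\xi\in X$ with first coordinate $p$;
\item for every small $p>0$, some $\xi(p)\in X$ with first coordinate $p$ satisfies $V(\xi(p))-W(\xi(p))\ge g(p)/2$.
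\end{enumerate}
\end{lemma}
\begin{proof}
Apply Proposition~\ref{prop:stable} to $w\coloneqq\frac13\ln(1/g)\ge1/(3p)$, and let $p_0\le\eta$. Define
\[
X\coloneqq\{\xi=(p,\mu,\zeta)\in\R^{2+n}\mid 0\le\mu\le p\le p_0,\ \ 0\le\zeta_i\le\mu^{1-\eta}\ \text{for all}\ i\}.
\]
This set is compact and representable. With $E$ as in \eqref{E}, consider the following functions on $X$:
\begin{equation}\label{pen}
p\zeta_1-\mu,\qquad \mu^2Q_l(\zeta/\mu)\ \ (1\le l\le r),\qquad \zeta_j-E(\mu,\zeta_i)\ \ ((i,j)\in I),\qquad E(\mu,\zeta_2)-\mu^2.
\end{equation}
The first two types are polynomials of degree at most two in $\xi$. So each function in \eqref{pen} can be written as $a_\nu-b_\nu$, where $a_\nu$ and $b_\nu$ are convex, Lipschitz and representable on $X$. Put
\[
V\coloneqq\mu^3+\sum_\nu(a_\nu+b_\nu),\qquad W\coloneqq2\sum_\nu\max\{a_\nu,b_\nu\}.
\]
These functions have the same three properties, and $V-W=\mu^3-\sum_\nu|a_\nu-b_\nu|$.

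To prove $(a)$ we may assume $V(\xi)>W(\xi)$. Then $\mu>0$, and each function in \eqref{pen} is smaller than $\mu^3$ in absolute value. So $z\coloneqq\zeta/\mu$ lies in $[0,\mu^{-\eta}]^n$ and satisfies \eqref{sys} with errors at most $\mu$. Also $|e^{-z_2}-\mu|\le\mu^2\le\mu/2$. Proposition~\ref{prop:stable}$(b)$ now gives
\[
V(\xi)-W(\xi)\le\mu^3\le(2e^{-z_2})^3\le(2e)^3e^{-3w(p)}=(2e)^3g(p).
\]

For $(b)$, take $\mu\coloneqq e^{-z_2^*(p)}$ and $\zeta\coloneqq\mu z^*(p)$. Since $\mu\sim e^{-w}$ and $z^*\in\cO_w^n$, the point $\xi(p)\coloneqq(p,\mu,\zeta)$ lies in $X$ for small $p$. All functions in \eqref{pen} vanish there, so $V-W=\mu^3\sim g(p)$.
\end{proof}

In the next proof, a truncated epigraph of $V$ becomes a face of $C_1$, and the points $\xi(p)$ give a curve that approaches the rim of this face. The geometry is similar to that of the non-amenable set in \cite{LRS22}.

\begin{proof}[Proof of Theorem~\ref{thm:eb}]
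Projections onto definable closed convex sets are definable and averaged, so $(i)$ implies $(ii)$. In the setting of $(ii)$, the function $\psi_B$ is definable, tends to zero and satisfies $\psi_B(t)\ge t/2$ for small $t$, see \cite[Lemma~5.2 and the proof of Theorem~5.5]{LL24}. So $(ii)$ implies $(iii)$.

Assume $(iii)$. We may take $\psi$ itself to be definable. If $\psi(t)\asymp t$, take a segment and a line in the plane that meet at an angle of $\pi/4$. Otherwise $\psi(t)/t\to\infty$. Then the monotone germ $\psi'$ tends to $\infty$. With $\psi(0)\coloneqq0$, the function $\psi$ is therefore increasing and concave on some interval $[0,t_0]$.

Let $\tau$ be the $N$-fold iterate of $s\mapsto E(s,1)=se^{-1/s}$. It is continuous, increasing, convex and representable on $\R_+$, and $\tau(0)=0$. For small $p$, the number $1/\tau(p)$ is at least the $N$-fold iterated exponential of $1/p$. By \ref{F2}, we can choose $N$ so that $\tau(p)\le\psi^{-1}(e^{-1/p})$ near $0$. Then
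\[
g\coloneqq\psi\circ\tau\le e^{-1/p}.
\]
Apply Lemma~\ref{lem:dc} to $g$, with $p_0$ so small that $\tau(p_0)\le t_0$. Fix a number $M$ larger than $V$ and $W$ on $X$, and define
\begin{align*}
A_0&\coloneqq\{(\xi,y,0)\mid\xi\in X,\ V(\xi)\le y\le M\},\\
A_1&\coloneqq\{(\xi,y,t)\mid\xi\in X,\ W(\xi)\le y\le M,\ \tau(p)\le t\le t_0\},
\end{align*}
where $p$ is the first coordinate of $\xi$. Both sets are compact and representable. Let
\[
C_1\coloneqq\conv(A_0\cup A_1),\qquad C_2\coloneqq\{(\xi,y,t)\mid t=0\}.
\]
Then $C_1$ is compact and representable.

\emph{Upper bound.} Put $c\coloneqq(2e)^3$. By Lemma~\ref{lem:dc}$(a)$ and the monotonicity of $\psi$, every point of $A_0\cup A_1$ satisfies
\begin{equation}\label{valid}
\xi\in X,\qquad y\le M,\qquad 0\le t\le t_0,\qquad V(\xi)-y\le c\,\psi(t).
\end{equation}
Since $V$ is convex and $\psi$ is concave, \eqref{valid} holds on all of $C_1$. In particular, $F=C_1\cap C_2=A_0$.

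Let $s$ be small and let $x$ be within distance $s$ of both sets. Then $P_{C_1}x=(\xi,y,t)$ has $t\le2s$. By \eqref{valid}, its distance to the point $(\xi,\max\{y,V(\xi)\},0)\in F$ is at most $t+c\psi(t)$. Therefore
\[
\psi_B(s)\le3s+2c\,\psi(s)=O(\psi(s)).
\]

\emph{Lower bound.} For small $p$, the point $x(p)\coloneqq(\xi(p),W(\xi(p)),\tau(p))$ lies in $C_1\subseteq B$, at distance $\tau(p)$ from $C_2$. Let $\kappa$ be a Lipschitz constant of $V$. For every $x'=(\xi',y',0)\in F$, Lemma~\ref{lem:dc}$(b)$ and $y'\ge V(\xi')$ give
\[
\tfrac12\psi(\tau(p))\le V(\xi(p))-V(\xi')+y'-W(\xi(p))\le(\kappa+1)\|x(p)-x'\|.
\]
As $\tau(p)$ takes all small positive values, $\psi_B(t)\ge\psi(t)/(2\kappa+2)$ for small $t$. This proves $(i)$.
\end{proof}

\subsection{A gap for problems without auxiliary variables}
Theorem~\ref{thm:eb} realizes, for example, the order $t\ln\ln(1/t)$. We show that this order is impossible for the standard form studied in \cite{LLP20}.

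\begin{proposition}\label{prop:gap}
Let $C_1=K\coloneqq\Kexp^r$, let $C_2=\cL$ be an affine subspace meeting $K$, and let $B$ be admissible. Then either $\psi_B(t)=O(t)$ or $t\ln(1/t)=O(\psi_B(t))$.
\end{proposition}
\begin{proof}
We first check that, for $x\in\Kexp$ and $v\in T_{\Kexp}(x)$,
\begin{equation}\label{tangent}
\dist(x+sv,\Kexp)=O\big(s/\ln(1/s)\big)\qquad\text{as }s\to0_+.
\end{equation}
This is trivial if $x=0$ or $x$ is interior. At boundary points with $x_2>0$ the boundary is smooth, and the distance is $O(s^2)$. If $x_2=0$ and $x_1<0$, the last two coordinates of $x+sv$ are nonnegative for small $s$. Raising the third one by an exponentially small amount then gives a point of $\Kexp$. If $x=(0,0,x_3)$ with $x_3>0$, then $v_2\ge0$, and it suffices to raise the second coordinate by $2|v_1|s/\ln(1/s)$. The last two cases also show that $T_{\Kexp}(x)=\{v\mid v_2\ge0\}$ whenever $x_2=0<x_3$.

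Let $\cL_0$ be the direction space of $\cL$. Suppose that some $x\in F\cap\interior B$ admits $v\in T_K(x)\cap\cL_0$ with $v\notin T_F(x)$. Then $\dist(x+sv,F)\ge s\dist(v,T_F(x))$, and \eqref{tangent} gives the second alternative. So we may assume that
\begin{equation}\label{chip}
T_K(x)\cap\cL_0=T_F(x)\qquad\text{for all }x\in F\cap\interior B.
\end{equation}

Write $\Delta(x)\coloneqq\max\{\dist(x,K),\dist(x,\cL)\}$ and fix $\bar x\in\ri F\cap\interior B$. By \eqref{chip}, the closed convex cones $T_K(\bar x)$ and $\cL_0$ meet exactly in the direction space $S$ of $\aff F$. Homogeneity, compactness of the unit sphere of $S^\perp$, and $K\subseteq\bar x+T_K(\bar x)$ give $\dist(x,\aff F)=O(\Delta(x))$.

The pointed polyhedral cone $\Pi\coloneqq\{x\mid x_2\ge0,\ x_3\ge0,\ x_3\ge x_1+x_2\}$ contains $\Kexp$. Form $\widetilde K\supseteq K$ by replacing $\Kexp$ with $\Pi$ in each block where $\bar x$ is not interior, and put $\widetilde F\coloneqq\widetilde K\cap\aff F$. This is the intersection of a polyhedron with sets that have $\bar x$ as an interior point. Such an intersection has a Lipschitzian error bound on bounded sets \cite{BBL99}. So $\dist(x,\widetilde F)=O(\Delta(x))$ on $B$. Since $P_{\widetilde F}$ maps $B$ into $B$, the first alternative follows once we prove $\widetilde F\cap B\subseteq F$.

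Suppose that $y\in\widetilde F\cap B$ and $y\notin F$. Let $x$ be the last point of $F$ on the segment from $\bar x$ to $y$, and put $v\coloneqq y-\bar x$. Then $x\in\interior B$. Also $v\notin T_F(x)$, because $\bar x\in\ri F$ and $x$ is on the relative boundary of $F$.

Every proper face of $\Kexp$ has dimension at most one, except for the face $\{x_1\le0,\ x_2=0,\ x_3\ge0\}$ \cite{LLP20}. In a block where $\bar x$ lies in the relative interior of that face, $x$ has positive third coordinate and $v$ has zero second coordinate. So $v$ is tangent in that block. In every other block $y$ lies in $\Kexp$, because $\Pi$ meets the span of a face of dimension at most one exactly in that face. Thus $v\in T_K(x)\cap\cL_0$, contradicting \eqref{chip}.
\end{proof}

We do not determine which orders above $t\ln(1/t)$ occur in standard form.

\section{Exact convergence rates of alternating projections}\label{sec:rates}
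Let $C_1,C_2$ be closed convex sets with $F=C_1\cap C_2\neq\emptyset$. Starting from $x^0\in C_2$, let $x^{k+1}\coloneqq P_{C_1}x^k$ for even $k$ and $x^{k+1}\coloneqq P_{C_2}x^k$ for odd $k$. The \emph{worst-case rate} over an admissible ball $B$ is
\[
R_B(k)\coloneqq\max\{\dist(x^k,F)\mid x^0\in B\cap C_2\}.
\]
If $R_B(1)=0$, a single projection solves the problem. Otherwise we call the problem \emph{nontrivial}.

For eventually nonincreasing functions $R_1,R_2$, we write $R_1\approx R_2$ if there is an integer $c\ge1$ such that $R_1(ck)\le cR_2(k)$ and $R_2(ck)\le cR_1(k)$ for all large $k$. If one of the two functions is regularly varying, this is the same as $R_1\asymp R_2$.

\subsection{A monotone quantity}
Put $d_k\coloneqq\dist(x^k,F)$ and $\delta_k\coloneqq\|x^{k+1}-x^k\|$. The next lemma says that an orbit that starts slowly remains slow. It requires no definability.

\begin{lemma}\label{lem:mono}
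Suppose that $d_1>0$. Then $d_k>0$ for all $k$, the sequence $q_k\coloneqq\delta_k^2/(d_kd_{k+1})$ is nonincreasing, and
\[
d_k\ge\tfrac12d_0\,e^{-4q_0k}\qquad\text{for all }k.
\]
\end{lemma}
\begin{proof}
For $y\in C$ we have $\|P_Cx-y\|^2+\|P_Cx-x\|^2\le\|x-y\|^2$. Apply this with $(x,y)=(x^k,P_Fx^k)$ and with $(x,y)=(x^{k+1},x^k)$. We obtain
\begin{equation}\label{two}
\delta_k^2\le d_k^2-d_{k+1}^2,\qquad (d_k-d_{k+2})^2\le\|x^{k+2}-x^k\|^2\le\delta_k^2-\delta_{k+1}^2.
\end{equation}
Consequently,
\[
(d_k-d_{k+2})(\delta_k^2+\delta_{k+1}^2)\le(d_k+d_{k+2})(d_k-d_{k+2})^2\le(d_k+d_{k+2})(\delta_k^2-\delta_{k+1}^2),
\]
which simplifies to $d_k\delta_{k+1}^2\le d_{k+2}\delta_k^2$. If $d_{k+1}>0$, then $d_k>0$ and $\delta_{k+1}>0$, so $d_{k+2}>0$. Dividing by $d_kd_{k+1}d_{k+2}$ gives $q_{k+1}\le q_k$.

Suppose that $q_0\le1/4$, and let $n\coloneqq\lfloor1/(4q_0)\rfloor\ge1/(8q_0)$. By \eqref{two} and the Cauchy--Schwarz inequality, for every $j$,
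\[
d_j-d_{j+2n}\le\sum_{i=0}^{n-1}\big(\delta_{j+2i}^2-\delta_{j+2i+1}^2\big)^{1/2}\le\sqrt n\,\delta_j\le\sqrt{nq_0}\,d_j\le d_j/2.
\]
Hence $d_k\ge d_02^{-\lceil k/(2n)\rceil}\ge\frac12d_0e^{-4q_0k}$.

Suppose that $q_0>1/4$. Then $d_k\le d_{k+1}+\delta_k\le(1+\sqrt{q_0})\sqrt{d_kd_{k+1}}$. Therefore $d_{k+1}/d_k\ge e^{-2\sqrt{q_0}}\ge e^{-4q_0}$, which again gives the claim.
\end{proof}

\subsection{Tightness and classification of rates}
We say that a positive definable germ $R$ at $+\infty$ \emph{corresponds to} $\psi$ if $R(s)\to0$ and
\begin{equation}\label{corr}
\psi\Big(\sqrt{-R(s)R'(s)}\Big)\asymp R(s)\qquad\text{as }s\to\infty.
\end{equation}
Up to constants, \eqref{corr} is the differential equation satisfied by the upper bound $\sqrt{\Phi_\phi^{-1}}$ of \cite[Theorem~3.7]{LL24}. The upper estimate below is essentially that result. The new part is the matching lower estimate.

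\begin{theorem}[Exact worst-case rate]\label{thm:exact}
Let $C_1,C_2$ be definable closed convex sets, and let $B$ be an admissible ball for which the problem is nontrivial.
\begin{enumerate}[$(a)$]
\item Some definable germ $R$ corresponds to $\psi_B$ and satisfies $R(s)\ge e^{-cs}$ for some $c>0$.
\item Every definable germ $R$ that corresponds to $\psi_B$ satisfies $R_B\approx R$.
\end{enumerate}
\end{theorem}
\begin{proof}
$(a)$ Let $\theta$ be the inverse germ of $\psi_B$, and put $G(u)\coloneqq(e^{-u}/\theta(e^{-u}))^2$. This germ at $+\infty$ is definable and positive, and it is nondecreasing by \eqref{star}. Let $\lambda\coloneqq\lim uG'(u)/G(u)\in[0,\infty]$.

If $\lambda<\infty$, put $M\coloneqq uG/(1+\lambda)$. If $\lambda=\infty$, put $M\coloneqq G^2/G'$, and note that $G/G'=o(u)$ implies $(G/G')'\to0$. In both cases $M$ is definable and $M'\sim G$. Let $h$ be the inverse germ of $M$ and let $R\coloneqq e^{-h}$. Then $h'\sim1/G(h)$ is bounded, and $-RR'=R^2h'\sim\theta(R)^2$. Together with \eqref{star}, this gives \eqref{corr}.

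$(b)$ Put $t(s)\coloneqq\sqrt{-R(s)R'(s)}$. There are $s_0>0$ and $\kappa\ge1$ such that, for $s\ge s_0$, both $R$ and $t$ decrease to $0$ and
\[
R(s)/\kappa\le\psi_B(t(s))\le\kappa R(s).
\]

\emph{Upper estimate.} Consider an orbit starting in $B\cap C_2$ with $d_1>0$. It stays in $B$, so $d_k\le\psi_B(\delta_k)$. While $d_k>2\kappa R(s_0)$, we have $\delta_k>t(s_0)$. By \eqref{two}, this lasts at most $k_0$ steps, where $k_0$ does not depend on the orbit.

For $k\ge k_0$, write $d_k=2\kappa R(s_k)$ with $s_k\ge s_0$. Then $\delta_k>t(s_k)$, and
\[
t(s_k)^2\le d_k^2-d_{k+1}^2=8\kappa^2\int_{s_k}^{s_{k+1}}t(s)^2\,ds\le8\kappa^2t(s_k)^2(s_{k+1}-s_k).
\]
So $s_k\ge(k-k_0)/(8\kappa^2)$, and $R_B(k)\le2\kappa R(k/(16\kappa^2))$ for large $k$.

\emph{Lower estimate.} Put $h\coloneqq-\ln R$, so that $h'=t^2/R^2$. If the limit of $h'$ is positive, then $R$ decays at least geometrically, and it suffices to apply Lemma~\ref{lem:mono} to one orbit with $d_1>0$.

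Now suppose that $h'\to0$, that is, $t=o(R)$. For large $s$, choose $x\in B$ within distance $t(s)$ of both sets and with $\dist(x,F)\ge R(s)/\kappa$. The orbit of $x^0\coloneqq P_{C_2}x\in B$ satisfies
\[
\delta_0\le2t(s),\qquad d_0\ge d_1\ge R(s)/\kappa-3t(s)\ge R(s)/(2\kappa).
\]
Thus $q_0\le16\kappa^2h'(s)$. Given a large $k$, take $s\coloneqq64\kappa^2k$. Lemma~\ref{lem:mono} yields
\[
R_B(k)\ge\frac1{4\kappa}\exp\big(-h(s)-sh'(s)\big).\]
The definable germ $sh'(s)$ is either bounded or increasing. In the second case, $h(es)-h(s)=\int_s^{es}uh'(u)\,du/u\ge sh'(s)$. In both cases $h(s)+sh'(s)\le h(es)+O(1)$. Hence $R(64e\kappa^2k)=O(R_B(k))$.
\end{proof}

The same proof works in any $o$-minimal structure that contains the exponential function. Combining Theorems~\ref{thm:eb} and~\ref{thm:exact} gives all possible rates.

\begin{theorem}[Classification of rates]\label{thm:rates}
For a positive, eventually nonincreasing function $R$, the following statements are equivalent.
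\begin{enumerate}[$(i)$]
\item $R\approx R_B$ for a nontrivial problem given by a compact representable set and a hyperplane.
\item $R\approx R_B$ for a nontrivial problem given by two definable closed convex sets.
\item $R\approx\widetilde R$ for a definable germ $\widetilde R$ with $\widetilde R(s)\to0$ and $\widetilde R(s)\ge e^{-cs}$ for some $c>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly $(i)$ implies $(ii)$, and $(ii)$ implies $(iii)$ by Theorem~\ref{thm:exact}. Assume $(iii)$ with $R=\widetilde R$. Then $-R'/R$ has a finite limit. If this limit is positive, $R\approx e^{-k}$, which is the rate for a segment and a line crossing at an angle of $\pi/4$.

If the limit is zero, define $\psi$ by $\psi(\sqrt{-RR'})=R$. This is possible because $-RR'$ is eventually strictly decreasing to $0$. The germ $\psi$ is definable, tends to $0$, and satisfies $\psi(t)/t\to\infty$. Theorem~\ref{thm:eb} gives a compact representable set and a hyperplane with $\psi_B\asymp\psi$. The problem is nontrivial, since $R_B(1)=0$ would imply $\psi_B(t)\le3t$. Theorem~\ref{thm:exact}$(b)$ now gives $R_B\approx R$.
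\end{proof}

\section{Applications and examples}\label{sec:examples}
By Theorem~\ref{thm:rates}, each of $k^{-\sqrt2}$, $e^{-\sqrt{\ln k}}$ and $e^{-k/\ln\ln k}$ is, up to $\approx$, the worst-case rate of a representable problem. We first apply Theorem~\ref{thm:exact} to two known examples, and then turn to closed forms.

\subsection{Exact rates for two known examples}
In both examples, $B$ is a ball centered at the origin.

\paragraph{The exponential cone and a plane.}
Let $C_1=\Kexp$ and $C_2=\{x\mid x_2=0\}$. We have $\psi_B(t)=O(t\ln(1/t))$ by \cite[Section~4.2.1]{LLP20}. The points $(t\ln(c/t),t,c)\in\Kexp$, with $c>0$ small and fixed, show that this order is optimal. For $R(s)=e^{-s^{1/3}}$ we have $\sqrt{-RR'}\asymp s^{-1/3}R$, so \eqref{corr} holds. Thus there are $c_1,c_2>0$ such that
\[
e^{-c_1k^{1/3}}\le R_B(k)\le e^{-c_2k^{1/3}}\qquad\text{for all large }k.
\]
This identifies the ``almost linear'' rate discussed in \cite[Section~6.2]{LL20} and \cite[Section~4.1]{LL24}.

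\paragraph{The H\"older-entropic example.}
For the planar sets of \cite[Theorem~4.1]{LL24}, we have $\psi_B(t)\asymp\sqrt t\ln(1/t)$. The upper bound is proved there, and the points of the horizontal axis give the lower bound. The germ $R(s)=(\ln s)^2/\sqrt s$ satisfies \eqref{corr}, so $R_B(k)\asymp(\ln k)^2/\sqrt k$. Since the principal branch of the Lambert W function satisfies $W_0(s)\sim\ln s$, the upper bound $W_0(\sqrt k)^2/\sqrt k$ of \cite{LL24} has the exact order.

\subsection{Rates without a closed form}
A \emph{Hardy field} is a field of germs of real functions at $+\infty$ that is stable under differentiation. A Hardy field containing $\R$ generates a Hardy field again when one adjoins an algebraic germ, an antiderivative, or the exponential or logarithm of one of its elements \cite{Ro83}. We use a generous notion of closed form.

\begin{definition}
Let $d\ge1$. A germ $f$ at $+\infty$, in the variable $k$, is \emph{$d$-solvable} if there are Hardy fields $\R(k)=L_0\subseteq L_1\subseteq\dots\subseteq L_r$ with $f\in L_r$ and $\trdeg(L_{i+1}/L_i)\le d$ for all $i$.
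\end{definition}

Every germ built from real algebraic operations, $\exp$, $\ln$, integration and the real branches of the Lambert W function is $1$-solvable. More generally, consider univariate functions that are definable in a common $o$-minimal structure and satisfy algebraic differential equations of order at most $d$. Every germ obtained from them by arithmetic operations and composition is $d$-solvable.

\begin{theorem}[No closed form]\label{thm:noclosed}
Let $n>d\ge1$ and $a\ge0$. Let $h_n$ be the inverse germ at $+\infty$ of $u\mapsto\sum_{j=1}^ne^{u^j}$. There are a compact representable set, a hyperplane and an admissible ball $B$ such that
\begin{equation}\label{bad}
R_B(k)\asymp k^{-a-1/h_n(\ln\ln k)}.
\end{equation}
No $d$-solvable germ $f$ satisfies $R_B(k)\asymp f(k)$.
\end{theorem}

Hardy's problem of finding an inverse of a logarithmico-exponential function that is not asymptotic to such a function was settled in \cite{Sh93,DMM97}. We follow the strategy of \cite{DMM97}: discard small terms to turn an asymptotic relation into an exact one, and then apply a theorem of Liouville type. The theorem we use is Rosenlicht's version \cite[Theorem~1 and Proposition~4]{Ro76} of an argument of Ax \cite{Ax71}.
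\begin{enumerate}[label=(AR)]
\item\label{AR} Let $L\subseteq L'$ be differential fields of characteristic zero with the same constants. Let $y_j,v_j\in L'$ satisfy $y_j\neq0$ and $y_j'/y_j=v_j'$ for $1\le j\le n$. If $\trdeg(L(y,v)/L)<n$, then some nontrivial linear combination of the $v_j$ with constant coefficients is algebraic over $L$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:noclosed}]
Let $R$ be the right-hand side of \eqref{bad}. We have $h_n(x)\sim(\ln x)^{1/n}$. So $R$ is definable and tends to zero, and $\ln R(k)/\ln k\to-a$. By l'H\^opital's rule, $kR'/R\to-a$, so $R$ is regularly varying. Theorem~\ref{thm:rates} gives \eqref{bad}.

Suppose that $f>0$ is $d$-solvable and $f(k)\asymp R_B(k)$ on the integers. Since $f$ is eventually monotone, $f\asymp R$ as germs.

\emph{Step 1: an approximate equation.} Adjoin $\ln k$ and $x\coloneqq\ln\ln k$ to every field of a tower for $f$, and take $x$ as the new variable. The fields remain Hardy fields, because $d/dx=k\ln k\,d/dk$. Insert $\R(x)$ and $\R(x,e^x)$ at the bottom of the tower, and adjoin $\ln f$ at the top. The top field then contains
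\[
u\coloneqq-\Big(a+\frac{\ln f}{\ln k}\Big)^{-1}=h_n(x)+O\big(h_n(x)^2e^{-x}\big).
\]
Adjoin $y_j\coloneqq e^{u^j}$ for $j=1,\dots,n$, one at a time. We obtain a tower $\R(x)=L_0\subseteq\dots\subseteq L_r=L$ of Hardy fields whose steps have transcendence degree at most $d$. For $u\ge1$, the logarithmic derivative of $\sum_je^{u^j}$ with respect to $u$ is at most $nu^{n-1}$. Hence
\begin{equation}\label{approx}
y_1+\dots+y_n=x+O(e^{-x/2}).
\end{equation}

\emph{Step 2: an exact equation.} Let $\cO$ be the valuation ring of germs in $L$ that are bounded by a power of $x$. Its maximal ideal $\fm$ consists of the germs that are $O(x^{-N})$ for all $N$. By l'H\^opital's rule, both are stable under differentiation. So $\bar L\coloneqq\cO/\fm$ is a differential field. Its constants are $\R$, because $b'\in\fm$ implies $b\in\R+\fm$ by integration.

Let $\bar L_i$ be the image of $L_i\cap\cO$. These are differential subfields with $\bar L_0=\R(x)$. Algebraically independent residues have algebraically independent lifts, so
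\begin{equation}\label{steps}
\trdeg(\bar L_{i+1}/\bar L_i)\le d.
\end{equation}
The germs $u$ and $y_j$ are units of $\cO$. By \eqref{approx}, their residues satisfy
\begin{equation}\label{exact}
\bar y_1+\dots+\bar y_n=x,\qquad \bar y_j'/\bar y_j=(\bar u^j)'.
\end{equation}

\emph{Step 3: one step of the tower is too large.} Since $u\sim(\ln x)^{1/n}$, no nonzero real polynomial in $x$ and $u$ lies in $\fm$. So $\bar u$ is transcendental over $\bar L_0$. As $\bar u\in\bar L_r$, there is an $i$ such that $\bar u$ is transcendental over $\bar L_i$ and algebraic over $\bar L_{i+1}$.

Let $A$ be the differential field of elements of $\bar L$ that are algebraic over $\bar L_{i+1}$. By \eqref{exact}, $\bar y_j^{(l)}=c_{lj}\bar y_j$ with $c_{lj}\in A$, and
\[
\sum_{j=1}^nc_{lj}\bar y_j=x^{(l)}\in A\qquad(0\le l<n).
\]
Every nontrivial real linear combination of the $y_j$ is unbounded, so the $\bar y_j$ are linearly independent over the constants. Their Wronskian is therefore nonzero, and the matrix $(c_{lj})$ is invertible. It follows that all $\bar y_j$ lie in $A$.

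By \eqref{steps}, we conclude that $\trdeg(\bar L_i(\bar u,\bar y)/\bar L_i)\le d<n$. Now \ref{AR}, with $v_j=\bar u^j$, shows that a nontrivial real linear combination of $\bar u,\bar u^2,\dots,\bar u^n$ is algebraic over $\bar L_i$. Then $\bar u$ is algebraic over $\bar L_i$, contradicting the choice of $i$.
\end{proof}

For $a>0$, the rate in \eqref{bad} is $k^{-a+o(1)}$, so the obstruction is not confined to very slow convergence. Regular variation still describes this rate, but its slowly varying factor has no $d$-solvable expression.

\end{document}
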